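# A phase transition for the minimax optimality of causal prediction under shift interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard argument for causal prediction is that the causal function minimizes the worst-case risk once the covariates can be shifted arbitrarily far in every direction. We examine this claim, for squared loss, when a hidden confounder $H$ has a bounded additive effect on the response and also modifies how the $d$ covariates react to a shift. The modification is a matrix $B(H)$ whose distance from the identity is of order $\varepsilon$. We prove a phase transition at $\varepsilon=d^{-1/4}$, up to a logarithmic factor. If $\varepsilon\ll d^{-1/4}$, the causal function is asymptotically minimax, whatever the matrices are. Suppose instead that $(\log d/d)^{1/4}\ll\varepsilon\le 1/10$, and that $d$ equally likely hidden classes receive independent Gaussian perturbations. Then, for atomless covariate noise, an explicit rule recovers the class from a single covariate vector, with vanishing error uniformly over all shifts. The minimax risk falls to that of an oracle that observes $H$. The underlying bound is non-asymptotic and also covers continuous confounders and feedback. In a linear setting with a Gaussian instrument and an isotropic confounder, we show how to learn such a predictor from $n$ observations, for shifts of size $o(\sqrt n)$.

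## 1 Introduction

Prediction methods are often used on data whose distribution differs from the training distribution. Christiansen, Pfister, Jakobsen, Gnecco and Peters [1] describe such changes by interventions in a structural causal model. They ask when the causal function minimizes the worst-case risk, and when a non-causal function can do better.

The known answers fit a simple picture. The causal function is minimax if some admissible intervention makes the covariates independent of the hidden confounder [1, Proposition 3.1]; see also [2]. Among linear predictors, it is minimax if the covariates can be shifted without bound in all directions [1, Proposition 3.2]. Non-causal predictors gain when the shifts are bounded [3], or when some directions cannot be shifted [3, 4]. This suggests that information about a hidden confounder is useful only where the shifts are too weak to destroy it.

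In the shift models of [1, 3, 4], an intervention moves every unit by the same amount. Real units react differently to the same drug, price or policy. We show that in high dimension a vanishing amount of such heterogeneity can reverse the picture completely.

To state a special case, let $H$ be uniform on $d$ hidden classes. Under the shift $a\in\mathbb R^d$, let
$$X=(I+\varepsilon Z_H)(a+\xi_X),\qquad Y=f(X)+u(H)+\text{independent noise of variance }\sigma^2 .$$
Here $\varepsilon\le1/10$, the noise $\xi_X$ has no atoms, $|u|\le 1$, and both $u(H)$ and the response noise are centered. The matrices $Z_1,\dots,Z_d$ have independent $N(0,1/d)$ entries. They are drawn once and then belong to the model. The causal function $f$ has risk $\sigma^2+\mathbb E u(H)^2$ under every shift. We prove that the minimax risk $R^*$, over all predictors and all $a\in\mathbb R^d$, satisfies
$$R^*=\begin{cases}\sigma^2+\mathbb E u(H)^2+o_P(1)&\text{if }\varepsilon\ll d^{-1/4},\\[2pt] \sigma^2+o_P(1)&\text{if }\varepsilon\gg(\log d/d)^{1/4}.\end{cases}$$

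In the second regime, no shift can hide the confounder. This holds although the shift may be chosen with knowledge of the matrices and of the predictor. Moreover, each matrix $I+\varepsilon Z_h$ is invertible, so every class can produce every value of $X$. The predictor uses one test vector and no other information about the test distribution.

### 1.1 Further related work

Gnecco et al. [4] find the worst-case optimal predictor for nonlinear $f$ and an additive linear first stage. Its gain over $f$ comes from directions that cannot be shifted. Kühne et al. [5] give conditions for worst-case optimality of the stable blanket, with counterexamples in which some covariates are only weakly affected by the interventions. In our setting, every direction is shifted without bound, with almost the same strength for all units.

Heterogeneous first stages are studied in econometrics, mainly with regard to identification and estimation [6]. Non-causal covariates often predict well in new domains [7], which has been linked to changes in the distribution of hidden confounders [8]. Confounders can also be estimated from many covariates by factor models [9]. A shift can imitate an additive factor, however, so that approach gives no guarantee under all shifts.

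Three earlier ideas underlie our arguments. Lower bounds from diffuse priors go back to the Hunt–Stein theorem, which can fail for non-amenable groups [10]. In Stone's paradox [11], the last step of an unknown path in a free group can be guessed from its end point. In the theory of arbitrarily varying channels [12], a jammer imitates the sender, and the decoder compares candidate messages in pairs. Our setting can be viewed as such a channel, with an unbounded continuous state and messages that are matrices close to the identity. To our knowledge, neither the recovery theorem nor the threshold $d^{-1/4}$ has appeared before.

### 1.2 Contribution and structure

Section 2 introduces the model. Section 3 shows that the causal function is minimax if all units share a causal order, and nearly minimax if the heterogeneity is small compared with $d^{-1/4}$. Section 4 contains the main result, recovery of the confounder under all shifts for Gaussian perturbations (Theorem 4.1), and the resulting phase transition. Section 5 treats identification and learning when $f$ is linear. The proofs are in Appendix A.

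## 2 Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant whose value may change.

### 2.1 Model

Consider a response $Y\in\mathbb R$, covariates $X\in\mathbb R^d$, an exogenous variable $A$ and a hidden variable $H$, with
$$X:=B(H)\,\big(g(A)+\xi_X\big),\qquad Y:=f(X)+\xi_Y. \tag{1}$$
The functions $f$, $g$ and $B$ are measurable. We call $f$ the *causal function* and $B(h)\in\mathbb R^{d\times d}$ the *response matrix*.

The variable $A$ is independent of $(H,\xi_X,\xi_Y)$. The noise terms $\xi_X$ and $\xi_Y$ may both depend on $H$, and are independent given $H$. We assume that $\xi_Y$ is centered and square integrable, and that
$$u(h):=\mathbb E[\xi_Y\mid H=h]$$
is bounded. For $B\equiv I$, the assignments (1) are those of [1].

### 2.2 Interventions and worst-case risk

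The *shift intervention* $a\in\mathbb R^d$ replaces $g(A)$ by $a$. We write $\mathbb P_a$ and $\mathbb E_a$ for the resulting probability and expectation, and define
$$R(\tilde f):=\sup_{a\in\mathbb R^d}\mathbb E_a\big(Y-\tilde f(X)\big)^2,\qquad R^*:=\inf_{\tilde f\text{ measurable}}R(\tilde f).$$
The supremum also bounds the risk under any random shift that is independent of $(H,\xi_X,\xi_Y)$. In particular, it covers every intervention on $A$, whatever $g$ does outside the training support.

Let $R_{\rm or}:=\mathbb E\operatorname{Var}(\xi_Y\mid H)$ be the risk of an oracle that observes $H$. Conditioning on $(H,\xi_X)$ gives
$$\mathbb E_a\big(Y-\tilde f(X)\big)^2=R_{\rm or}+\mathbb E_a\big(u(H)-\psi(X)\big)^2,\qquad \psi:=\tilde f-f. \tag{2}$$
Hence
$$R_{\rm or}\le R^*\le R(f)=R_{\rm or}+\mathbb E u(H)^2 .$$
Our question is where $R^*$ lies in this interval.

## 3 When the causal function is minimax

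Heterogeneity alone does not make the causal function suboptimal. It is harmless, even in nonlinear systems, if all units share a causal order.

**Proposition 3.1 (A common causal order).** *Fix a directed graph on $\{1,\dots,d\}$ without self-loops. Suppose that, under the shift $a$, the covariates are instead generated by a uniquely solvable system*
$$X_j:=\phi_j(X_{\mathrm{pa}(j)},H)+a_j+\xi_{X,j},\qquad j=1,\dots,d.$$

1. *If the graph is acyclic, then $R^*=R(f)$ for all measurable $\phi_1,\dots,\phi_d$.*
2. *If the graph has a directed cycle, then for every $\delta>0$ there is such a model with $R(f)=1$ and $R^*\le\delta$.*

The example behind the second statement uses large and specially arranged coefficients. The more relevant question is whether small, unstructured differences between units can have the same effect. The next theorem limits how small they can be.

**Theorem 3.2 (Stability below $d^{-1/4}$).** *In model (1), suppose that $\|B(h)-I\|\le\rho$ for all $h$. Then*
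$$R(f)-R^*\le C\,\|u\|_\infty^2\;\rho\,d^{1/4}.$$

A large isotropic Gaussian shift hides $H$ when $\rho\ll d^{-1/2}$. To reach $d^{-1/4}$, the proof first passes this shift through the response matrices of several fictitious units. The true unit can then be told apart from the others only by the order of the matrices in a product. That order is visible only through commutators, which have size $\rho^2$.

## 4 Recovering the confounder under all shifts

### 4.1 Random response matrices

We model unstructured heterogeneity by drawing the coefficients at random.

**Assumption 1 (Gaussian perturbations).**

1. The variable $H$ takes values in a compact subset $\mathcal H$ of the unit sphere of $\mathbb R^q$, and $\xi_X$ has no atoms. The law of $(H,\xi_X)$ is fixed before the matrices below are drawn.
2. The matrices $Z=(Z_1,\dots,Z_q)$ are $d\times d$ with independent $N(0,1/d)$ entries. With $Z_v:=\sum_l v_lZ_l$, the response matrix is
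$$B(h)=\sum_{n\ge0}b_nZ_h^n,\qquad b_0=1,\quad b_1=\varepsilon\in(0,\tfrac1{10}],\quad |b_n|\le\varepsilon^n .$$
3. We have $d\ge10w^2$, where $w:=\mathbb E\sup_{v\in\mathcal H}|\langle N,v\rangle|$ for $N\sim N(0,I_q)$.

The simplest case is $B(h)=I+\varepsilon Z_h$. The choice $b_n=\varepsilon^n$ gives the equilibrium of the feedback system $X:=\varepsilon Z_HX+g(A)+\xi_X$. All risks are computed with $Z$ held fixed.

Our bounds depend on the distribution of the hidden variables only through
$$\Lambda:=\|\mathbb E HH^\top\|,\qquad \eta^2:=\Lambda+\frac{w^2}{d}.$$

*Example 1 (Hidden classes).* Take $\mathcal H=\{e_1,\dots,e_k\}$ with $k\ge2$, so that each class has its own independent perturbation. Then $\Lambda$ is the largest class probability $p_{\max}$, and $w^2\le2\log(2k)$.

*Example 2 (A continuous scalar confounder).* Let $T$ be uniform on the circle, $q=2m$, and $H=H(T)=m^{-1/2}(\cos jT,\sin jT)_{j\le m}$. Then $\Lambda=1/q$ and $w^2\le q$. Summing $\sin^2\alpha\le2\sin^2 j\alpha+2\sin^2(j-1)\alpha$ over $j$ shows that $|H(t)-H(t')|\ge|\sin((t-t')/2)|$. So an $L$-Lipschitz function of $T$ is a $\pi L$-Lipschitz function of $H$, for every $m$.

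### 4.2 A max–min rule

Let $s_i:=\sum_n b_nb_{n+i}$ and $\kappa:=s_2/s_0$. For $x\in\mathbb R^d$, define
$$S_x(v,v'):=x^\top\big(\varepsilon Z_v-Z_{v'}Z_v\big)x+\kappa\langle v,v'\rangle|x|^2,\qquad \hat H(x)\in\operatorname*{argmax}_{v\in\mathcal H}\ \min_{v'\in\mathcal H}S_x(v,v'), \tag{3}$$
with ties broken measurably. The rule does not depend on the noise distribution. For hidden classes and $B(h)=I+\varepsilon Z_h$, it selects
$$\operatorname*{argmax}_j\ \min_i\ x^\top(\varepsilon I-Z_i)Z_jx .$$

The idea is as follows. Suppose that $x=z+\varepsilon Z_jz$ with $|z|=1$. Typically,
$$x^\top Z_ix\approx z^\top Z_iz+\varepsilon\mathbf 1\{i=j\}.$$
The intervention controls $z^\top Z_iz$, so it can plant false evidence for a class $i$. But the planted vector is then multiplied by the matrix of the true class, and this leaves a trace:
$$x^\top Z_jZ_ix\approx\varepsilon\, z^\top Z_iz,\qquad x^\top Z_iZ_jx\approx0 .$$
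The true class therefore scores about $\varepsilon^2$ against every opponent, while a false class scores about zero against the true one. The work lies in showing that no shift can spoil these approximations for more than a small fraction of the population.

### 4.3 Oracle risk and the phase transition

**Theorem 4.1 (Recovery under all shifts).** *Under Assumption 1, the following holds with probability at least $1-3e^{-d/2}$ over $Z$. The response matrices are well defined, $\sup_{h\in\mathcal H}\|B(h)-I\|\le7\varepsilon$, and*
$$\sup_{a\in\mathbb R^d}\mathbb E_a|\hat H(X)-H|^4\le\frac{C}{\varepsilon^4}\Big(\Lambda+\frac{w^2}{d}\Big). \tag{4}$$
*Consequently, the predictor $f^\dagger:=f+u\circ\hat H$ satisfies the following bounds.*

1. *If $u$ is $L$-Lipschitz on $\mathcal H$, then $R(f^\dagger)\le R_{\rm or}+CL^2\eta/\varepsilon^2$.*
2. *For $k$ hidden classes,*
$$R(f^\dagger)\le R_{\rm or}+\frac{C\|u\|_\infty^2}{\varepsilon^4}\Big(p_{\max}+\frac{\log k}{d}\Big).$$

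There is no condition on $f$ or $g$ beyond measurability, and no moment condition on $\xi_X$. The dependence of $\xi_X$ on $H$ is arbitrary. For fixed $\varepsilon$ and $\|u\|_\infty$, the excess over the oracle risk vanishes in Example 1 when $p_{\max}\to0$ and $\log k=o(d)$. For fixed $\varepsilon$ and $L$, it vanishes in Example 2 when $1\ll q\ll d$.

Theorems 3.2 and 4.1 meet at the same exponent.

**Corollary 4.2 (Phase transition).** *Consider models satisfying Assumption 1 with $d\to\infty$, with $k=d$ equally likely classes, and with $\|u\|_\infty\le1$. In probability over $Z$:*

1. *if $\varepsilon d^{1/4}\to0$, then $R(f)-R^*\to0$;*
2. *if $\varepsilon(d/\log d)^{1/4}\to\infty$, then $R^*-R_{\rm or}\to0$.*

For $B(h)=I+\varepsilon Z_h$, the threshold corresponds to individual coefficients that vary between classes by only about $d^{-3/4}$.

### 4.4 Limits of recovery and a variant of the model

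Perfect recovery is impossible with finitely many classes.

**Proposition 4.3 (Impossibility of perfect recovery).** *Consider model (1) with $k\ge2$ equally likely classes and any invertible response matrices. Every measurable rule $\tilde H$ satisfies $\sup_a\mathbb P_a(\tilde H(X)\ne H)\ge1/k$.*

For equally likely classes and $d\ge k\log k$, the bound (4) gives an error probability of at most $C\varepsilon^{-4}/k$. Its dependence on $k$ is therefore optimal.

In (1), the matrix $B(H)$ acts on the noise as well as on the shift. For strong shifts this makes no difference.

**Proposition 4.4 (Heterogeneity in the effect of the shift only).** *Replace the first assignment in (1) by $X:=B(H)g(A)+\xi_X$. Restrict all suprema to $|a|\ge r_0$, for some finite $r_0$. Then Theorem 3.2 remains true. Theorem 4.1 remains true provided that $r_0\ge(\mathbb E|\xi_X|^2)^{1/2}/\eta$.*

## 5 Learning generalizing models from data

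The predictor $f^\dagger$ involves $f$, $u$ and $Z$, which are unknown. We now show that, in a linear setting, the gain can be obtained from observations of $(X,Y,A)$ alone.

### 5.1 Distribution generalization

**Proposition 5.1 (Identification).** *Consider all models (1) with $g(a)=a$, linear $f$ and bounded $B$. Suppose that two of them give the same law of $(X,Y,A)$, and that the support of $A$ has non-empty interior. Then they give the same law of $(X,Y)$ under every shift.*

The training distribution thus determines the worst-case risk of every predictor. This gives distribution generalization in the sense of [1, Definition 2.1], with predictors ranging over all measurable functions. The proof uses analytic continuation, as is customary for random coefficients [13].

### 5.2 An estimator

We estimate the matrices by a spectral moment method, in the spirit of methods for mixtures of regressions [14]. The values $\varepsilon$, $q$ and a Lipschitz constant $L$ of $u$ are taken as known. Given $2n$ independent observations, we use the first $n$ in steps 1–3 and the others in step 4.

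1. Compute the instrumental variable estimator $\hat\gamma:=(\sum_iA_iX_i^\top)^{-1}\sum_iA_iY_i$.
2. On $d\times d$ matrices with the Frobenius inner product, form the self-adjoint operator
$$\hat{\mathcal T}(M):=\frac1n\sum_i(X_i-A_i)(X_i-A_i)^\top M\,(A_iA_i^\top-I).$$
Let $\hat Z_1,\dots,\hat Z_q$ be orthogonal eigenvectors for its $q$ largest eigenvalues, each of Frobenius norm $\sqrt d$.
3. Let $\hat H_n$ be the rule (3) with $\hat Z$ in place of $Z$, with $\kappa=0$, and with $\mathcal H$ the whole unit sphere.
4. Regress $Y-\hat\gamma^\top X$ on $\hat H_n(X)$ by least squares over the $L$-Lipschitz functions on the sphere that are bounded by $2L$. Call the result $\hat u$.

The output is $\hat f_n(x):=\hat\gamma^\top x+\hat u(\hat H_n(x))$.

**Theorem 5.2 (Learning from observational data).** *Let Assumption 1 hold with $\mathcal H$ the unit sphere, $B(h)=I+\varepsilon Z_h$, $\mathbb EHH^\top=I/q$ and $d\ge Cq^2$. Suppose that $g(A)=A\sim N(0,I_d)$ during training, that $f(x)=\gamma^\top x$, that $\mathbb E|\xi_X|^2<\infty$, and that $u$ is $L$-Lipschitz. With probability at least $1-5e^{-d/2}$ over $Z$, for every sequence $r_n=o(\sqrt n)$,*
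$$\sup_{|a|\le r_n}\mathbb E_a\big(Y-\hat f_n(X)\big)^2\le R_{\rm or}+\frac{CL^2}{\varepsilon^2}\Big(\frac1{\sqrt q}+\frac q{\sqrt d}\Big)+o_P(1)$$
*as $n\to\infty$ with the model fixed.*

The theorem includes $q$ equally likely classes, since $u$ then extends to a $\sqrt2\|u\|_\infty$-Lipschitz function on the sphere. The restriction $|a|\le r_n$ is needed only because $\gamma$ is estimated.

## 6 Discussion and future work

Unbounded shifts in all directions are often treated as a substitute for setting the covariates by intervention. For worst-case prediction, this is justified if the units share a causal order, or if their response matrices differ from the identity by much less than $d^{-1/4}$. Above that scale, and with sufficiently many hidden classes, it fails for most Gaussian perturbations. The causal function then gives up essentially the whole predictive value of the confounder, although that value is available under every shift.

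There is no conflict with [1]. Our interventions do not include hard interventions on $X$, and our predictor is nonlinear even when $f$ is linear.

Several questions remain open. The two sides of Corollary 4.2 differ by a factor $(\log d)^{1/4}$. Our bound requires many more than $\varepsilon^{-4}$ classes, and we do not know whether this is necessary. The proof of Theorem 4.1 uses Gaussian coefficients. Finally, Theorem 5.2 gives no sample size, and its conditions do not reach the threshold of Corollary 4.2.

## A Proofs

In the lower bounds we use (2) and assume $|\psi|\le M:=\|u\|_\infty$, since clipping $\psi$ cannot increase the risk. We write TV for total variation distance.

### A.1 Proof of Proposition 3.1

*Part 1.* Number the covariates in a causal order and fix $\delta>0$. Use a random shift $V$ with independent coordinates $V_j$, uniform on $[-r_j,r_j]$. Choose $r_1,r_2,\dots$ successively so that
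$$\mathbb E\min\big\{1,\ |\phi_j(V_{\mathrm{pa}(j)},H)+\xi_{X,j}|/(2r_j)\big\}\le\delta/d .$$
Given $H$, $\xi_X$ and the earlier covariates, the law of $X_j$ is that of $V_j$ translated by $\phi_j+\xi_{X,j}$. Replacing these conditional laws one at a time shows that $(H,X)$ and $(H,V)$ are within $\delta$ in total variation. Since $V$ is independent of $H$ and $\mathbb Eu(H)=0$,
$$\mathbb E(u(H)-\psi(X))^2\ge\mathbb Eu(H)^2-4M^2\delta .$$
Now let $\delta\to0$.

*Part 2.* Label the vertices so that the cycle consists of the edge $1\to2$ and a directed path from $2$ to $1$. Let $H=(U,W)$, where $U$ is a uniform sign and $W$ is independent and uniform on $[-4/\delta,4/\delta]$. Take $f=0$, $\xi_Y=U$, and $\xi_X$ standard normal and independent of $H$. Put $z=a+\xi_X$.

Use linear mechanisms. If $U=1$, only the edge $1\to2$ is active, with weight $W$. Then $X_1=z_1$ and $X_2=Wz_1+z_2$. If $U=-1$, only the path is active, with first weight $W$ and all other weights one. Then $X_2=z_2$ and $X_1=Wz_2+c$, where $c$ depends only on $z$. Both systems are uniquely solvable.

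Predict $1$ if $|X_2|>|X_1|$, and $-1$ otherwise. Given $U$ and $z$, an error almost surely confines $W$ to an interval of length two. The error probability is at most $\delta/4$, so the risk is at most $\delta$ for every $a$. ∎

### A.2 Proof of Theorem 3.2

We first record a consequence of taking very large shifts. Let $Q$ be a random invertible matrix and $N\sim N(0,I_d)$, independent of each other and of $(H,\xi_X,\xi_Y)$. Given $(Q,H,\xi_X)$, the laws of $rQN+\xi_X$ and $rQN$ are within $\min\{1,|Q^{-1}\xi_X|/r\}$ in total variation. Using the shift $rQN$ and dominated convergence, we obtain for every bounded measurable $\ell$ that
$$\sup_a\mathbb E_a\ell(H,X)\ge\limsup_{r\to\infty}\mathbb E\,\ell\big(H,rB(H)QN\big). \tag{5}$$

We may assume $0<\rho d^{1/4}\le1/2$, because $R(f)-R^*\le M^2$ always holds. Let $m=\lfloor1/(\rho d^{1/4})\rfloor$. Put $H_1=H$, let $H_2,\dots,H_m$ be independent copies, and write $B_i=B(H_i)$. We apply (5) with $Q=B_2\cdots B_m$.

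Let $P=B_1\cdots B_m$, and let $P_i$ be the same product with $B_i$ moved to the front. Each commutator $B_iB_j-B_jB_i$ has norm at most $2\rho^2$. Since $m\rho\le1$ and $\rho\le1/2$,
$$\|P^{-1}P_i-I\|\le(1-\rho)^{-m}\cdot2m\rho^2(1+\rho)^{m}\le Cm\rho^2 .$$

For any matrix $E$, we have $\mathrm{TV}(N,(I+E)N)\le C\|E\|_F$. For $\|E\|_F\le1/5$ this follows from the Gaussian Kullback–Leibler formula and Pinsker's inequality, and otherwise it is trivial. Hence, given $H_1,\dots,H_m$,
$$\mathrm{TV}(PN,P_iN)\le Cm\rho^2\sqrt d .$$

The pair $(H_i,P_i)$ has the same law as $(H_1,P)$. With $\bar u=m^{-1}\sum_iu(H_i)$, it follows that
$$\mathbb E[u(H_1)\psi(rPN)]=\frac1m\sum_i\mathbb E[u(H_i)\psi(rP_iN)]\le\mathbb E[\bar u\,\psi(rPN)]+CM^2m\rho^2\sqrt d .$$
Now $\psi^2-2\bar u\psi\ge-\bar u^2$ and $\mathbb E\bar u^2\le M^2/m$. Therefore, for every $r$,
$$\mathbb E\big(u(H_1)-\psi(rPN)\big)^2\ge\mathbb Eu(H)^2-M^2\Big(\frac1m+Cm\rho^2\sqrt d\Big).$$
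The last bracket is at most $C\rho d^{1/4}$. The theorem follows from (2) and (5). ∎

### A.3 Proof of Theorem 4.1

We bound the error of the rule by a quantity $D$ and control $D$ for a fixed input. Gaussian isoperimetry makes the failure probability exponentially small in $d$. This is enough to cover all shifts.

**Step 0: Preliminaries.** Note that $w^2\ge2/\pi$, so $d\ge7$ and $1/d\le2w^2/d$. For tuples of matrices, write $\|\Delta\|_F^2=\sum_l\|\Delta_l\|_F^2$. The Gaussian isoperimetric inequality [15] states that, for a closed set $\mathcal G$ with $\mathbb P(Z\in\mathcal G)\ge1/2$,
$$\mathbb P\big(\operatorname{dist}_F(Z,\mathcal G)>t\big)\le e^{-dt^2/2}. \tag{6}$$

Let $\Omega:=\{Z:\sup_{v\in\mathcal H}\|Z_v\|\le4\}$. For $\alpha_1,\alpha_2,\alpha_3\in[-1,1]$, we have $1-\alpha_1\alpha_2\alpha_3\le\sum_i(1-\alpha_i)$. So the process $\sqrt d\,x^\top Z_vy$, indexed by $v\in\mathcal H$ and unit vectors $x,y$, has increments dominated by those of $\langle N_1,v\rangle+\langle N_2,x\rangle+\langle N_3,y\rangle$, where the $N_i$ are independent standard normal vectors. The Sudakov–Fernique inequality [16] gives $\mathbb E\sup_v\|Z_v\|\le2+w/\sqrt d\le3$. Gaussian concentration then gives $\mathbb P(\Omega^c)\le e^{-d/2}<0.04$.

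On $\Omega$, we have $\|B(h)-I\|\le4\varepsilon/(1-4\varepsilon)\le\min\{7\varepsilon,2/3\}$. For $h\in\mathcal H$ and a unit vector $\theta$, put
$$G=Z_h,\qquad x=B(h)\theta,\qquad y_1=Gx,\qquad y_2=(G^\top-\varepsilon I)x .$$
On $\{\|G\|\le4\}$, these three vectors are bounded by $C$. They are also $C$-Lipschitz functions of $G$ in operator norm, because $\|G^n-G'^n\|\le n4^{n-1}\|G-G'\|$ there.

**Step 1: A deterministic bound.** Define
$$D(h,\theta):=\sup_{v\in\mathcal H}\max\Big\{\big|S_x(h,v)-\varepsilon s_1\big|,\ \big|S_x(v,h)-\varepsilon s_1\langle v,h\rangle\big|\Big\}.$$
On $\Omega$, we have $D\le C$. The maximizers in (3) do not change when $x$ is multiplied by a positive number. Any such maximizer $\hat h$ satisfies
$$\varepsilon s_1-D\le\min_vS_x(h,v)\le\min_vS_x(\hat h,v)\le S_x(\hat h,h)\le\varepsilon s_1\langle\hat h,h\rangle+D .$$
Since $s_1\ge\varepsilon-\varepsilon^3/(1-\varepsilon^2)\ge\varepsilon/2$, we get
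$$|\hat h-h|^2\le8D(h,\theta)/\varepsilon^2 . \tag{7}$$
Let $\Theta_a=(a+\xi_X)/|a+\xi_X|$, which is defined almost surely. To prove (4), it suffices to show that, with the stated probability, $Z\in\Omega$ and
$$\sup_a\mathbb E\,D(H,\Theta_a)^2\le C\eta^2 . \tag{8}$$

**Step 2: A fixed input.** In this step, expectations are taken over $Z$.

**Lemma A.1.** *For fixed $h\in\mathcal H$ and fixed unit vectors $\theta,\nu$,*
$$\mathbb E[\mathbf 1_\Omega\langle\nu,y_i\rangle^2]\le C/d\quad(i=1,2),\qquad \mathbb E[\mathbf 1_\Omega D(h,\theta)^2]\le Cw^2/d .$$

*Proof.* All $L^2$ norms in this proof are restricted to the event $\{\|G\|\le4\}$, which contains $\Omega$. By orthogonal invariance, take $\theta=e_1$.

We use the Householder reduction, as in [17]. For $j=1,\dots,d-1$, conjugate $G$ by an orthogonal map of the coordinates $j+1,\dots,d$ that sends the part of column $j$ below the diagonal to a positive multiple of $e_{j+1}$. The later columns are independent of this map, so they remain independent Gaussian vectors. The conjugations fix $e_1$. The resulting matrix $\tilde G$ has $N(0,1/d)$ entries on and above the diagonal, a $\chi_{d-j}/\sqrt d$ entry at $(j+1,j)$, and zeros below.

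Let $Je_j=e_{j+1}$ for $j<d$, and $Je_d=0$. The inequality $(\sqrt r-1)^2\le(r-1)^2$ gives $\mathbb E|(\tilde G-J)e_j|^2\le4j/d$. From
$$\tilde G^ne_1-J^ne_1=\sum_{j=0}^{n-1}\tilde G^{n-1-j}(\tilde G-J)J^je_1,$$
the left side has $L^2$ norm at most $C4^n/\sqrt d$.

Put $x^*=\sum_{n<d}b_ne_{n+1}$. Summing the last bound against the coefficients $b_n$ shows that, in the new coordinates, $G^ix$ is within $C/\sqrt d$ of $J^ix^*$ in $L^2$, for $i=0,1,2$. Also $\langle x^*,J^ix^*\rangle=s_i+O(10^{-d})$. Hence
$$\|x^\top G^ix-s_i\|_{L^2}\le C/\sqrt d,\qquad i=0,1,2. \tag{9}$$

Next, $\langle e_1,Jx^*\rangle=0$ and $\langle Je_1-\varepsilon e_1,x^*\rangle=b_1-\varepsilon b_0=0$. This proves the first claim for $\nu=e_1$. For $\nu\perp e_1$, return to the original coordinates. The bounded vectors $y_i\mathbf 1\{\|G\|\le4\}$ have laws invariant under orthogonal maps fixing $e_1$, so their second moment in direction $\nu$ is at most $C/(d-1)$. The first claim follows for all $\nu$.

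For the second claim, write $v^\perp=v-\langle v,h\rangle h$, and set
$$\delta_1=\varepsilon(x^\top Gx-s_1),\qquad\delta_2=x^\top G^2x-\kappa|x|^2 .$$
Both have $L^2$ norm at most $C/\sqrt d$, by (9) and $\kappa s_0=s_2$. Substituting $Z_v=\langle v,h\rangle G+Z_{v^\perp}$ in (3) gives
$$S_x(h,v)-\varepsilon s_1=\delta_1-\langle v,h\rangle\delta_2-x^\top Z_{v^\perp}y_1,$$
$$S_x(v,h)-\varepsilon s_1\langle v,h\rangle=\langle v,h\rangle(\delta_1-\delta_2)-y_2^\top Z_{v^\perp}x .$$
The process $(Z_{v^\perp})_v$ is independent of $G$. Given $G$, each final term is therefore distributed, as a process in $v$, like $|x||y_i|d^{-1/2}\langle N,v^\perp\rangle$. Conditional Jensen and the Gaussian Poincaré inequality give
$$\mathbb E\sup_v\langle N,v^\perp\rangle^2\le\mathbb E\sup_v\langle N,v\rangle^2\le w^2+1\le3w^2 .$$
This proves the lemma. ∎

**Step 3: A fixed population.**

**Lemma A.2.** *Let $\mu$ be a finitely supported distribution of pairs $(h,\theta)$ that does not depend on $Z$, with $\|\mathbb E_\mu hh^\top\|\le\lambda$. For $t\ge1$,*
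$$\mathbb P\Big(Z\in\Omega,\ \|D\|_{L^2(\mu)}>Ct\sqrt{\lambda+w^2/d}\Big)\le e^{-dt^2/2}.$$

*Proof.* For every tuple $\Delta$, summing over matrix entries gives
$$\mathbb E_\mu\|\Delta_h\|^2\le\mathbb E_\mu\|\Delta_h\|_F^2\le\lambda\|\Delta\|_F^2 . \tag{10}$$

We first show that $y_1$ and $y_2$ are spread over many directions. Fix $i$ and a unit vector $\nu$, and let $F_\nu(Z)=\|\langle\nu,y_i\rangle\|_{L^2(\mu)}$. By (10), this function is $C\sqrt\lambda$-Lipschitz on $\Omega$. By Lemma A.1 and Markov's inequality, the set $\{Z\in\Omega:F_\nu\le C/\sqrt d\}$ has probability at least $1/2$.

Apply (6) to this set at distance $4$. Take a union bound over $i$ and over a $\tfrac12$-net of the sphere with at most $5^d$ points. Since $F_\nu$ is a seminorm in $\nu$, its supremum is at most twice its maximum over the net. So, outside an event of probability $2\cdot5^de^{-8d}<0.01$, every $Z\in\Omega$ satisfies
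$$\|\mathbb E_\mu y_iy_i^\top\|\le C(\lambda+1/d),\qquad i=1,2. \tag{11}$$

Let $\mathcal G$ be the set of $Z\in\Omega$ that satisfy (11) and $\|D\|_{L^2(\mu)}\le Cw/\sqrt d$. By Lemma A.1 and Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$ for a suitable $C$.

Now take $Z\in\Omega$ and $Z^0\in\mathcal G$, and put $\Delta=Z-Z^0$. A superscript $0$ marks quantities computed from $Z^0$. We have
$$S_x(h,v)=\varepsilon x^\top y_1-x^\top Z_vy_1+\kappa\langle v,h\rangle|x|^2,\qquad S_x(v,h)=-y_2^\top Z_vx+\kappa\langle v,h\rangle|x|^2 .$$
Since $\|Z_v\|\le4$, replacing $x,y_1,y_2$ by $x^0,y_1^0,y_2^0$ changes these expressions by at most $C\|\Delta_h\|$. Then replacing $Z_v$ by $Z_v^0$ changes them by $x^{0\top}\Delta_vy_1^0$ and $y_2^{0\top}\Delta_vx^0$. As $|v|=1$, the Cauchy–Schwarz inequality gives
$$D\le D^0+C\|\Delta_h\|+C\Big(\sum_l|\Delta_ly_1^0|^2\Big)^{1/2}+C\Big(\sum_l|\Delta_l^\top y_2^0|^2\Big)^{1/2}.$$
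The $\mu$-expectations of the two sums are at most $\|\mathbb E_\mu y_i^0y_i^{0\top}\|\,\|\Delta\|_F^2$, for $i=1,2$ respectively. By (10) and (11),
$$\|D\|_{L^2(\mu)}\le Cw/\sqrt d+C\sqrt{\lambda+1/d}\,\|\Delta\|_F .$$
Applying (6) to $\mathcal G$ completes the proof. ∎

**Step 4: All shifts, for a finite population.** Let $n=d^2$. Fix points $(h_i,\xi_i)_{i\le n}$ in $\mathcal H\times\mathbb R^d$ with
$$\Big\|\frac1n\sum_ih_ih_i^\top\Big\|\le\Lambda+\frac2d . \tag{12}$$
For a tuple $\boldsymbol\theta=(\theta_i)_{i\le n}$ of unit vectors, put $\bar D(\boldsymbol\theta)^2=n^{-1}\sum_iD(h_i,\theta_i)^2$. Let $\mathcal U$ be the set of tuples $\theta_i=(a+\xi_i)/|a+\xi_i|$ with $a\notin\{-\xi_1,\dots,-\xi_n\}$. We claim that, for an absolute constant $C_1$,
$$\mathbb P\Big(Z\in\Omega,\ \sup_{\boldsymbol\theta\in\mathcal U}\bar D(\boldsymbol\theta)^2>C_1\eta^2\Big)\le e^{-d}. \tag{13}$$

We first cover $\mathcal U$ in the metric $\max_i|\theta_i-\theta_i'|$. Given $a$, choose $j$ minimizing $r=|a+\xi_j|$, and write $a+\xi_j=r\omega$. Write $\xi_i-\xi_j=\rho_i\nu_i$ with $\rho_i\ge0$ and $|\nu_i|=1$, and let $\alpha_i=r/(r+\rho_i)$. Then
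$$\frac{a+\xi_i}{r+\rho_i}=\alpha_i\omega+(1-\alpha_i)\nu_i .$$
This vector has norm at least $1/3$, because $r\le|a+\xi_i|$ and $\rho_i\le2|a+\xi_i|$.

Let $0<\delta\le1$. If two shifts have the same $j$, and their values of $\omega$ and of every $\alpha_i$ differ by at most $\delta$, then their tuples are within $18\delta$. Each $\alpha_i$ is monotone in $r$, so for fixed $j$ the vector $(\lfloor\alpha_i/\delta\rfloor)_i$ takes at most $1+n/\delta$ values. Hence $\mathcal U$ has an $18\delta$-net of size at most $n(5/\delta)^d(1+n/\delta)$. In particular, for each $m\ge0$ it has a $2^{-m}$-net $\mathcal U_m$ of size at most $e^{Cd(m+1)}$.

Next we compare nearby inputs. For unit vectors $\theta\ne\pm\theta'$, define the unit vectors
$$\vartheta_\pm=\frac1{\sqrt2}\Big(\frac{\theta-\theta'}{|\theta-\theta'|}\pm\frac{\theta+\theta'}{|\theta+\theta'|}\Big).$$
Every quadratic form $Q$ satisfies
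$$Q(\theta)-Q(\theta')=\tfrac12|\theta-\theta'|\,|\theta+\theta'|\,\big(Q(\vartheta_+)-Q(\vartheta_-)\big).$$
On the unit sphere, $D(h,\cdot)$ is a supremum of absolute values of quadratic forms, since constants can be multiplied by $|\theta|^2$. Therefore
$$D(h,\theta)\le D(h,\theta')+|\theta-\theta'|\big(D(h,\vartheta_+)+D(h,\vartheta_-)\big). \tag{14}$$
If $\theta=\pm\theta'$, this holds with $\vartheta_\pm=\theta$.

Let $\mathcal V_0=\mathcal U_0$. For $m\ge1$, let $\mathcal V_m$ consist of the tuples $\boldsymbol\vartheta_\pm$ formed coordinatewise from pairs in $\mathcal U_m\times\mathcal U_{m-1}$. Then $|\mathcal V_m|\le e^{C_2d(m+1)}$ for an absolute constant $C_2$.

For each tuple in $\mathcal V_m$, apply Lemma A.2 to the empirical distribution of the pairs $(h_i,\vartheta_i)$, with $t^2=2(C_2+2)(m+1)$. The failure probabilities sum to at most $\sum_me^{-2d(m+1)}\le e^{-d}$. For all other $Z\in\Omega$, we have $\bar D\le C\eta\sqrt{m+1}$ on $\mathcal V_m$ for every $m$.

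Approximate any $\boldsymbol\theta\in\mathcal U$ by elements of the successive nets. Consecutive approximations are within $3\cdot2^{-m}$. By (14) and the continuity of $D$,
$$\bar D(\boldsymbol\theta)\le C\eta+C\eta\sum_{m\ge1}2^{-m}\sqrt{m+1}\le C\eta .$$
This proves (13).

**Step 5: The full population.** Let $C_0$ bound $D^2$ on $\Omega$. Call $Z\in\Omega$ *bad* if
$$\mathbb ED(H,\Theta_a)^2>C_1\eta^2+2C_0/d\quad\text{for some }a .$$
The left side is continuous in $a$ because $\xi_X$ has no atoms, so this event is measurable.

Draw $n=d^2$ independent copies $(h_i,\xi_i)$ of $(H,\xi_X)$, independently of $Z$. Since $\mathbb E\|n^{-1}\sum_ih_ih_i^\top-\mathbb EHH^\top\|_F^2\le1/n$, condition (12) holds with probability at least $3/4$.

Fix a bad $Z$ and a corresponding $a$. Almost surely $a\ne-\xi_i$ for all $i$. By Chebyshev's inequality, the sample mean of $D^2$ is within $2C_0/d$ of its expectation with probability at least $3/4$. So, with probability at least $1/2$ over the sample, (12) holds and the event in (13) occurs.

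Fubini's theorem and (13) give $\mathbb P(Z\text{ is bad})\le2e^{-d}$. Thus $Z\in\Omega$ and (8) holds with probability at least $1-3e^{-d/2}$. This proves (4).

Finally, by (2), the excess of the risk of $f^\dagger$ over $R_{\rm or}$ is $\mathbb E_a(u(H)-u(\hat H(X)))^2$. In the Lipschitz case, this is at most $L^2(\mathbb E_a|\hat H-H|^4)^{1/2}$. For classes, it is at most $4M^2\,\mathbb P_a(\hat H\ne H)=M^2\,\mathbb E_a|\hat H-H|^4$. ∎

### A.4 Proof of Corollary 4.2

The event of Theorem 4.1 has probability tending to one. On it, Theorem 3.2 with $\rho=7\varepsilon$ gives $R(f)-R^*\le C\varepsilon d^{1/4}$. Theorem 4.1 gives $0\le R^*-R_{\rm or}\le C\log d/(\varepsilon^4d)$. ∎

### A.5 Proof of Proposition 4.3

Let $B_1,B_2$ be the matrices of the first two classes, and $T=B_1^{-1}B_2$. Apply (5) with $\ell(h,x)=\mathbf 1\{\tilde H(x)\ne h\}$ and $Q=T^K$, where $K$ is uniform on $\{1,\dots,m\}$.

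Since $B_2T^K=B_1T^{K+1}$, the laws of $rB_1QN$ and $rB_2QN$ are within $1/m$ in total variation. The conditional error probabilities of the two classes therefore sum to at least $1-1/m$. The overall error probability is at least $(1-1/m)/k$. Let $m\to\infty$. ∎

### A.6 Proof of Proposition 4.4

For invertible $B(H)$, the modified model has $X=B(H)(a+B(H)^{-1}\xi_X)$ under the shift $a$. Inequality (5) holds for this noise term too. It also holds with the restricted supremum, because $\mathbb P(|rQN|<r_0)\to0$. So the proof of Theorem 3.2 is unchanged.

For Theorem 4.1, work on the event where $Z\in\Omega$ and (8) holds. There $\|B(H)^{-1}\|\le3$. If $X\ne0$, the direction of $a+B(H)^{-1}\xi_X$ is within $6|\xi_X|/|a|$ of $a/|a|$, and hence within $8|\xi_X|/|a|$ of $\Theta_a$. By (14), $D$ is $C$-Lipschitz in $\theta$. So for $|a|\ge r_0$, using this direction increases the $L^2$ norm of $D$ by at most $C\eta$.

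The event $X=0$ requires $|\xi_X|\ge|a|/3$, and has probability at most $9\eta^2$. Now (7) gives (4), and the risk bounds follow as before. ∎

### A.7 Proof of Proposition 5.1

Write $f(x)=\gamma^\top x$. Under the shift $a$, the characteristic function of $(X,Y)$ at $(t,s)$ is
$$\mathbb E\exp\big\{i(t+s\gamma)^\top B(H)(a+\xi_X)+is\xi_Y\big\}.$$
It is entire in $a$, because $B$ is bounded. It is also a version of the conditional characteristic function given $A=a$. For two models with the same observational law, these functions agree for almost every value of $A$. By continuity they agree on the support of $A$, and by analyticity they agree everywhere. ∎

### A.8 Proof of Theorem 5.2

Define $V:\mathbb R^q\to\mathbb R^{d\times d}$ by $Vv=Z_v/\sqrt d$. It is a $d^2\times q$ matrix with independent $N(0,d^{-2})$ entries. With probability at least $1-2e^{-t^2/2}$, its singular values are within $(\sqrt q+t)/d$ of one [16]. Take $t=\sqrt d$, and fix $Z\in\Omega$ for which this bound and (8) hold. Such $Z$ have probability at least $1-5e^{-d/2}$.

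*Estimation of the matrices.* We have $X-A=\varepsilon Z_HA+B(H)\xi_X$. The Gaussian moment formula shows that $\hat{\mathcal T}$ converges almost surely to
$$\mathcal T(M)=\varepsilon^2\,\mathbb E\big[\langle Z_H,M\rangle Z_H+Z_HM^\top Z_H\big].$$
Since $\mathbb EHH^\top=I/q$ and $\|Z_H\|\le4$, it follows that, with probability tending to one,
$$\Big\|\frac{q}{\varepsilon^2d}\hat{\mathcal T}-VV^\top\Big\|\le\frac{17q}{d}.$$

The operator $VV^\top$ has $q$ eigenvalues of at least $1/2$, and its other eigenvalues are zero. Let $V=\tilde VP$ be the polar decomposition, and put $\hat Vv=\hat Z_v/\sqrt d$. By the Davis–Kahan theorem [18], orthonormal bases of the leading eigenspaces can be aligned up to a constant times the perturbation norm divided by the spectral gap. So there is an orthogonal matrix $O$ with $\|\hat VO-\tilde V\|\le Cq/d$.

Moreover, $\sqrt d\,\tilde Vv=Z_{P^{-1}v}$ and $\|P^{-1}-I\|\le C/\sqrt d$. Hence
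$$\sup_{|v|=1}\|\hat Z_{Ov}-Z_v\|\le Cq/\sqrt d .$$
For $|x|\le5/3$, the estimated score at $(Ov,Ov')$ thus differs from $S_x(v,v')$ by at most $Cq/\sqrt d$. We repeat the proof of (7), and use (8) with $\Lambda=1/q$ and $w^2\le q$. This gives
$$\sup_a\mathbb E_a|\hat H_n(X)-OH|^2\le\zeta:=\frac C{\varepsilon^2}\Big(\frac1{\sqrt q}+\frac q{\sqrt d}\Big). \tag{15}$$
The same bound holds under the training distribution, which is a mixture of shifts.

*Estimation of the predictor.* The matrix $\mathbb EAX^\top=\mathbb EB(H)^\top$ is invertible, and $A\xi_Y$ is centered and square integrable. So $\hat\gamma-\gamma=O_P(n^{-1/2})$.

Condition on the first half of the sample. Up to a term not depending on the candidate $\varphi$, and a uniform $o_P(1)$ error, the criterion in step 4 is the sample mean of
$$\varphi(\hat H_n(X))^2-2\xi_Y\varphi(\hat H_n(X)).$$
The candidate class is compact in the supremum norm. Chebyshev's inequality on finite nets shows that these means are uniformly within $o_P(1)$ of their expectations, with bounds that do not depend on $\hat H_n$.

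The function $u(O^\top\cdot)$ is a candidate, since $\mathbb Eu(H)=0$ implies $|u|\le2L$. By (15), under the training distribution,
$$\|u(H)-\hat u(\hat H_n(X))\|_{L^2}\le L\sqrt\zeta+o_P(1).$$
Using (15) again gives $\|u(H)-\hat u(OH)\|_{L^2}\le2L\sqrt\zeta+o_P(1)$. This norm involves only the law of $H$, which no shift changes. A third use of (15) yields
$$\sup_a\|u(H)-\hat u(\hat H_n(X))\|_{L^2(\mathbb P_a)}\le3L\sqrt\zeta+o_P(1).$$
Finally, $\sup_{|a|\le r_n}\|(\hat\gamma-\gamma)^\top X\|_{L^2(\mathbb P_a)}=O_P((1+r_n)/\sqrt n)=o_P(1)$. The theorem follows from (2). ∎
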